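# Tight approximation guarantees for the $k$-vertex cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-vertex cut problem ($k$-VCP), one deletes vertices of least total cost so that at least $k$ connected components remain. Even feasibility is NP-hard, and we know of no approximation guarantee for general graphs when $k$ is part of the input. We prove, for every $n$-vertex graph and all costs, that if deleting a set $X$ leaves at least $k+|X|$ components, then a $k$-vertex cut of cost $O(n^{1/4+\varepsilon})\,c(X)$ can be found in polynomial time. Both losses are conditionally optimal. A surplus of $(1-\delta)|X|$ would beat the factor 2 for vertex cover, and a smaller exponent would refute the hypergraph Dense versus Random conjecture. For unit costs, average degree $d$ and $k\le n/(8d+4)$, we obtain an ordinary $O(n^{1/4+\varepsilon}+d)$-approximation. We also determine how closely the linear programming bounds used by exact algorithms follow the convex envelope of the optimum. As a consequence, toughness can be approximated within $\chi+\varepsilon$ on $\chi$-colored graphs. On perfect graphs, every constant factor is NP-hard.

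**Keywords:** critical vertex detection; approximation algorithms; linear programming relaxations; depth-first search; toughness

## 1. Introduction

A network is vulnerable when the loss of a few vertices breaks it into many pieces. Finding such vertices is a basic task in critical vertex detection, with uses ranging from infrastructure protection to epidemic control (Lalou et al. 2018).

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and rational costs $c_v\ge0$. For $X\subseteq V$, we write $c(X)$ for its total cost, $N(X)$ for its set of neighbors outside $X$, and $\operatorname{comp}(X)$ for the number of connected components of $G-X$.

**Definition 1 ($k$-vertex cut problem).** For a positive integer $k$, a *$k$-vertex cut* is a set $X\subseteq V$ with $\operatorname{comp}(X)\ge k$. The $k$-VCP is to find a $k$-vertex cut of minimum cost.

The problem is NP-hard for every fixed $k\ge3$ (Cornaz et al. 2019) and W[1]-hard in the size of the cut (Marx 2006). A $k$-vertex cut exists exactly when $G$ has a stable set of size $k$. Any polynomial-time guarantee for all graphs must therefore give up some components, unless P = NP. We ask how many must be given up, and at what cost the others can be obtained.

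### 1.1. Models and approximation results from the literature

**Linear programming (LP) models.** In this paragraph, $G$ is connected and $n\ge2$. Let $\mathscr C$ be a family of cliques covering all edges. The branch-and-price algorithm of Ciccarelli et al. (2026), which builds on Cornaz et al. (2019), has a variable $\lambda_S$ for every nonempty $S\subseteq V$. Its relaxation minimizes $\sum_v c_vx_v$ over $x,\lambda\ge0$ subject to

$$
\sum_S\lambda_S\ge k,\qquad x_v+\sum_{S\ni v}\lambda_S=1\quad(v\in V),\qquad \sum_{S:\,S\cap C\ne\emptyset}\lambda_S\le1\quad(C\in\mathscr C).\tag{1}
$$

Their implementation relaxes the equations to inequalities, which leaves the optimal value unchanged. The natural model of Furini et al. (2020) uses only $x\in[0,1]^V$ and contains the constraints

$$
\sum_{v\in V}(\deg_T(v)-1)\,x_v\ge k-1\qquad\text{for every spanning tree }T.\tag{2}
$$

Ciccarelli et al. prove that their relaxation dominates the natural one and measure its gap on benchmark instances. They give no worst-case comparison with integer solutions.

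**Approximation.** For fixed $k$, one can enumerate a vertex in each of $k$ components and apply the $(2-2/k)$-approximation for node multiway cut of Garg et al. (2004). The budgeted version, called $k$-way vertex cut, maximizes $\operatorname{comp}(X)$ subject to $|X|\le b$. It has an approximation scheme on planar graphs (Berger et al. 2014).

**Minimum union.** Given $m$ sets, not necessarily distinct, and an integer $h$, the *minimum union problem* is to choose $h$ of the sets so that their union is smallest. Chlamtáč et al. (2017, Theorem 1.6) give a polynomial-time $O(m^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.

The same guarantee holds when the elements have costs. Suppose there are $q$ elements, and guess the largest cost $\gamma$ in an optimal union. The case of optimal cost zero is trivial. Otherwise, discard the sets that contain an element of cost above $\gamma$, and replace each remaining element $e$ by $\lfloor qc_e/\gamma\rfloor$ unit copies. The rounding error is at most $\gamma$, so the ratio grows by at most 1.

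Throughout, $\rho(m)$ denotes a nondecreasing approximation ratio for minimum union with costs. Our reductions are deterministic, so any randomization comes from this subroutine.

### 1.2. Paper outline and contributions

Section 2 contains the main result. It reduces the $k$-VCP to minimum union, losing one component per vertex of the reference cut (Theorem 1). For sparse graphs with unit costs, the lost components can be recovered (Theorem 2).

Section 3 rounds solutions of (1) and (2) without increasing the expected cost (Theorem 3). This yields an approximation algorithm for toughness, and a weaker guarantee for the $k$-VCP that applies however large the optimal cut is.

Section 4 shows that both losses in Theorem 1 are necessary under known hardness assumptions. It also shows that an exact algorithm for stable sets does not suffice to approximate toughness. Section 5 states what remains open.

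Three earlier ideas are close to ours. Savage (1982) showed that the non-leaves of a depth-first search (DFS) tree form a vertex cover of at most twice the minimum size. The count behind Lemma 1 appears in the connectivity oracle of Kosinas (2023). Win (1989) and Fürer and Raghavachari (1994) relate $\operatorname{comp}(X)/|X|$ to the degrees of spanning trees up to an additive constant, and Theorem 3(a) can be viewed as a fractional counterpart of that relation.

## 2. An approximation algorithm for the $k$-VCP

**Theorem 1.** *There is a polynomial-time algorithm with the following property. Let $G$ be a graph with nonnegative vertex costs and let $k$ be a positive integer. If some $X\subseteq V$ satisfies $\operatorname{comp}(X)\ge k+|X|$, then the algorithm returns a $k$-vertex cut $Y$ with*

$$
c(Y)\le 2\rho(n)(1+\log_2k)\,c(X).
$$

*In particular, $c(Y)=O(n^{1/4+\varepsilon})\,c(X)$ can be achieved for every fixed $\varepsilon>0$.*

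The set $X$ is not part of the input. For the $k$-way vertex cut problem with budget $b$, trying all $k$ gives $O(n^{1/4+\varepsilon})\,b$ vertices whose deletion leaves at most $b$ components fewer than the optimum.

The proof has two steps. We first show that all but $|X|$ components of $G-X$ belong to a fixed list of $n$ sets. We then thin out this list so that any $k$ of its members produce $k$ components.

### 2.1. Subtrees of a depth-first search forest

Fix a DFS forest of $G$. Let $D(v)$ be the set of descendants of $v$, including $v$. A *leaf* is a vertex without children. Every edge of $G$ joins a vertex to one of its ancestors, so $N(D(v))$ consists of proper ancestors of $v$.

**Lemma 1.** *Let $S$ be a nonempty vertex set inducing a connected subgraph. Then $S=D(v)$ for some $v$, or $S$ contains the parent of a vertex outside $S$. Consequently, for every $X\subseteq V$, all but at most $|X|$ components of $G-X$ have the form $D(v)$.*

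*Proof.* If the second alternative fails, then $S$ is closed under taking descendants. It is therefore a union of pairwise disjoint sets $D(v)$. No edge joins two of these sets, so there is only one.

If a component of $G-X$ contains the parent of a vertex $u$ outside it, then $u\in X$. Each $u\in X$ has at most one parent, so this happens for at most $|X|$ components. ∎

Deleting the neighborhoods of $k$ arbitrary sets $D(v)$ need not leave $k$ components, because the sets may be nested. To deal with this, mark one child of every non-leaf. For a leaf $\ell$, let $P_\ell$ be the set of vertices from which following marked children leads to $\ell$. The sets $P_\ell$ are downward paths that partition $V$.

**Lemma 2.** *Let $L$ be a set of leaves, and choose $v_\ell\in P_\ell$ for each $\ell\in L$. Then $Y=\bigcup_{\ell\in L}N(D(v_\ell))$ satisfies $\operatorname{comp}(Y)\ge|L|$.*

*Proof.* Every vertex of $Y$ is a proper ancestor of some vertex, so $Y$ contains no leaf. The component of $G-Y$ containing $\ell\in L$ lies inside $D(v_\ell)$.

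Suppose that distinct $\ell,\ell'\in L$ lie in the same component. Then $v_\ell$ and $v_{\ell'}$ are both common ancestors of $\ell$ and $\ell'$. The lowest common ancestor thus lies on the tree path from $v_\ell$ to $\ell$ and on the tree path from $v_{\ell'}$ to $\ell'$. This contradicts $P_\ell\cap P_{\ell'}=\emptyset$. ∎

It remains to choose one vertex on each path without knowing $X$. For $v\in P_\ell$, define

$$
\operatorname{in}(v)=N(D(v))\cap P_\ell,\qquad \operatorname{out}(v)=N(D(v))\setminus P_\ell .
$$

For $t\ge0$, let $v_\ell(t)$ be the lowest vertex $v\in P_\ell$ with $c(\operatorname{in}(v))\le t$. It exists because $\operatorname{in}(v)$ is empty for the top vertex of $P_\ell$. Put $A_\ell(t)=N(D(v_\ell(t)))$.

**Lemma 3.** *Let $w\in P_\ell$ be such that $D(w)$ is a component of $G-X$, and let $t\ge c(\operatorname{in}(w))$. Then $c(A_\ell(t)\setminus X)\le t$.*

*Proof.* The vertex $v=v_\ell(t)$ equals $w$ or lies below it, so $D(v)\subseteq D(w)$. Any $u\in\operatorname{out}(v)$ is an ancestor of $v$ outside $P_\ell$, and hence a proper ancestor of $w$. It has a neighbor in $D(w)$, so $u\in N(D(w))\subseteq X$. Therefore $A_\ell(t)\setminus X\subseteq\operatorname{in}(v)$, and this set costs at most $t$. ∎

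### 2.2. Proof of Theorem 1

**Algorithm 1.**

1. Compute a DFS forest and the paths $P_\ell$. If there are fewer than $k$ leaves, stop.
2. Set $L=Y=\emptyset$.
3. While $|L|<k$, perform the following round.
   - Put $h=\lceil(k-|L|)/2\rceil$.
   - For each $t\in\{c(\operatorname{in}(v)):v\in V\}$, use the minimum union algorithm to choose $h$ of the sets $A_\ell(t)$ with $\ell\notin L$.
   - Add the cheapest union found to $Y$, and add its $h$ leaves to $L$.
4. Return $Y$.

Each round replaces $j=k-|L|$ by $\lfloor j/2\rfloor$. There are thus at most $1+\log_2k$ rounds, each with at most $n$ calls on at most $n$ sets. Every leaf is chosen at most once, so $Y$ is a $k$-vertex cut by Lemma 2.

Now let $\operatorname{comp}(X)\ge k+|X|$. By Lemma 1, at least $k$ components of $G-X$ have the form $D(w)$. If $w\in P_\ell$, then $\ell\in D(w)$, so these vertices $w$ lie on distinct paths. Call the corresponding leaves *good*, and write $w_\ell$ for the vertex belonging to a good leaf $\ell$. In particular, the algorithm does not stop in Step 1. The sets $\operatorname{in}(w_\ell)$ are pairwise disjoint subsets of $X$, so

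$$
\sum_{\ell\text{ good}}c(\operatorname{in}(w_\ell))\le c(X).\tag{3}
$$

Consider a round with $j=k-|L|$ and $h=\lceil j/2\rceil$. Take $j$ good leaves outside $L$ and sort them by nondecreasing $c(\operatorname{in}(w_\ell))$. Let $t$ be the $h$-th value. At least $j-h+1\ge h$ of the values are $t$ or more, so (3) gives $ht\le c(X)$.

By Lemma 3, the union of $A_\ell(t)$ over the first $h$ of these leaves costs at most $c(X)+ht\le2c(X)$. The algorithm tries this value of $t$, so the round costs at most $2\rho(n)c(X)$. Summing over the rounds proves the theorem. ∎

**Remark.** If $\operatorname{comp}(X)\ge k+2|X|$, a single call gives cost at most $\rho(n)c(X)$. Indeed, if $w_\ell$ is not the top of $P_\ell$, then its parent lies in $X\cap P_\ell$, and this happens for at most $|X|$ good leaves. It therefore suffices to offer the set $N(D(v))$ for the top vertex $v$ of each path.

### 2.3. Sparse graphs

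**Theorem 2.** *Let $G$ have unit costs and average degree $d$, and let $k\le n/(8d+4)$. For every fixed $\varepsilon>0$, a $k$-vertex cut whose size is within a factor $O(n^{1/4+\varepsilon}+d)$ of the minimum can be found in polynomial time.*

Some restriction on $k$ is needed, since the stable set problem is NP-hard on graphs of bounded degree.

*Proof.* Call a vertex *light* if its degree is at most $2d$. At least $n/2$ vertices are light. Greedy selection among them gives a stable set $I$ with $|I|\ge n/(4d+2)\ge k$.

For each $s\in\{0,\dots,k\}$, compute $Y$ by Algorithm 1 with target $s$. Take $Y=\emptyset$ for $s=0$, and skip $s$ if the algorithm stops in Step 1. Then repeat the following step while $\operatorname{comp}(Y)<k$: find a light vertex $v\notin Y$ that has a non-neighbor in its component of $G-Y$, and add $N(v)$ to $Y$. Each step adds at most $2d$ vertices and creates at least one more component. If no such $v$ exists, replace $Y$ by $V\setminus I$. Return the smallest cut obtained.

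Let $b$ be the optimal value, put $R=2\rho(n)(1+\log_2k)$, and consider $s=\max\{k-b,0\}$. By Theorem 1, the initial set has size at most $Rb$ and leaves at least $s$ components. At most $k-s\le b$ steps follow, so $|Y|\le(R+2d)b$ before any replacement.

If the replacement occurs, then $G-Y$ has fewer than $k$ components, and each one containing a light vertex has at most $2d+1$ vertices. Fewer than $k(2d+1)\le n/4$ light vertices then lie outside $Y$. Hence $|Y|\ge n/4$, and $|V\setminus I|\le n\le4(R+2d)b$. ∎

## 3. Strength of the LP relaxations

In this section, $G$ is connected and $n\ge2$. A random set $Y\subseteq V$ *respects* $x$ if $\Pr[v\in Y]\le x_v$ for every $v$. Its expected cost is then at most $\sum_vc_vx_v$, whatever the costs are.

**Theorem 3.**

*(a) If $(x,\lambda)$ is feasible for (1), then some random set $Y$ respecting $x$ satisfies*
$$\mathbb E[\operatorname{comp}(Y)]\ge k-\sum_{v}x_v.$$

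*(b) Let $G$ be properly colored with $\chi\ge2$ colors, and let $x\in[0,1]^V$ satisfy (2), as every solution of (1) does. Then some random set $Y$ respecting $x$ satisfies*
$$
\mathbb E[\operatorname{comp}(Y)]\ \ge\ 1+\frac{k-1-(\chi-2)\min_vx_v}{\chi}\ \ge\ \frac{k+1}{\chi}.
$$

*In both cases, $Y$ takes at most $n+1$ values, which can be computed in polynomial time from the given solution and coloring.*

To interpret the theorem, let $\zeta$ be the optimal value of (1). Let $\hat z(t)$ be the least expected cost of a random set that leaves at least $t$ components in expectation. Thus $\hat z$ is the lower convex envelope of the integer optimum. The value of (1) is convex in $k$, so $\hat z(k)$ is the most it can attain. Theorem 3 gives

$$
\hat z\Big(\frac{k+1}{\chi}\Big)\le\zeta\le\hat z(k),\qquad\text{and, for unit costs,}\qquad \hat z(k-\zeta)\le\zeta .
$$

### 3.1. Proof of Theorem 3(a)

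Let $uv$ be an edge. By the constraint of a clique containing it, the sets meeting $\{u,v\}$ have total weight at most 1. Those containing $v$ have weight $1-x_v$. Hence every solution of (1) satisfies

$$
\sum_{S:\,u\in S,\ v\notin S}\lambda_S\le x_v.\tag{4}
$$

Replace each $S$ in the support of $\lambda$ by the components of $G[S]$, giving each the weight $\lambda_S$. A clique meets at most one of these components, so the solution remains feasible with the same $x$. We may therefore assume that all sets in the support are connected. This also shows that requiring connected columns, a strengthening suggested by Ciccarelli et al. (2026), does not change the value of (1).

Fix a DFS tree and put $\mu_v=\lambda_{D(v)}$. By Lemma 1, every other set in the support contains the parent of some vertex $v$ but not $v$ itself. Summing (4) over the tree edges gives

$$
\sum_v\mu_v\ge k-\sum_vx_v .
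$$

Let $a_v$ be the sum of $\mu_w$ over the ancestors $w$ of $v$, including $v$. All the corresponding sets $D(w)$ contain $v$, so $a_v\le1$. Draw $\theta$ uniformly from $[0,1)$, and put

$$
U=\{v:a_v>\theta\},\qquad Y=N(U).
$$

The set $U$ is closed under taking descendants. The components of $G[U]$ are the sets $D(v)$ with $a_v-\mu_v\le\theta<a_v$, and each of them is a component of $G-Y$. Hence $\mathbb E[\operatorname{comp}(Y)]\ge\sum_v\mu_v$.

A vertex $v$ belongs to $Y$ exactly when $a_v\le\theta<\max_{u\in N(v)}a_u$. If the neighbor $u$ is an ancestor of $v$, then $a_u\le a_v$. Otherwise $u$ is a descendant of $v$, and $a_u-a_v$ is the total weight of the sets $D(w)$ that contain $u$ but not $v$. This is at most $x_v$ by (4). Thus $\Pr[v\in Y]\le x_v$. ∎

The rounding uses only the $n$ columns $D(v)$, which depend neither on $k$ nor on the costs.

### 3.2. Proof of Theorem 3(b)

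For completeness, we first check that (1) implies (2). Root a spanning tree $T$ at $r$. Every nonempty $S$ contains $r$, or contains a vertex but not its parent. By (4),

$$
k\le(1-x_r)+\sum_{v\ne r}x_{\operatorname{parent}(v)}=1+\sum_v(\deg_T(v)-1)x_v .
$$

Now let $x$ satisfy (2). Order the vertices by nondecreasing $x_v$. Let $j_v$ be the number of components adjacent to $v$ in the subgraph induced by the vertices preceding $v$. Let $m_v$ be the minimum of $x$ over $\{v\}\cup N(v)$.

Build a spanning tree $T$ by joining each $v$ to its earliest neighbor in each of these $j_v$ components. If $j_v\ge1$, one chosen neighbor has value $m_v$ and the others have value at most $x_v$. The sum of $x_u+x_v$ over these $j_v$ edges is thus at most $(2j_v-1)x_v+m_v$. The same bound holds when $j_v=0$, because then $m_v=x_v$. Applying (2) to $T$ gives

$$
k-1\le\sum_{uv\in T}(x_u+x_v)-\sum_vx_v\le2\sum_v(j_v-1)x_v+\sum_vm_v.\tag{5}
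$$

Draw $\theta$ uniformly from $[0,1)$, and put

$$
Z=\{v:x_v>\theta\},\qquad p=\operatorname{comp}(Z),\qquad I=\{v:m_v>\theta\}.
$$

Adding $v$ to its predecessors changes the number of components by $1-j_v$, and these changes sum to 1. Since $V\setminus Z$ is an initial segment of the order, we have $p-1=\sum_{v\in Z}(j_v-1)$. Therefore (5) says that

$$
k-1\le\mathbb E\big[2(p-1)+|I|\big].\tag{6}
$$

Let $J$ be a largest color class of $G[I]$, and put $Y=Z\setminus J$. This set respects $x$. All neighbors of a vertex of $J$ lie in $Y$, so $\operatorname{comp}(Y)=p+|J|\ge p+|I|/\chi$. It follows that

$$
\chi(\operatorname{comp}(Y)-1)\ge2(p-1)+|I|+(\chi-2)(p-1).
$$

The last term is nonnegative unless $p=0$. In that event, which has probability $\min_vx_v$, it equals $-(\chi-2)$. Taking expectations and using (6) completes the proof. ∎

Using all clique constraints does not improve these bounds substantially.

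**Proposition 1.** *Let $\mathscr C$ consist of all cliques. The coefficient of $\sum_vx_v$ in Theorem 3(a) cannot be reduced. For $\chi\ge3$, the denominator $\chi$ in Theorem 3(b) cannot be replaced by a number below $\chi-1$, even for solutions of (1). On perfect graphs, it cannot be replaced by any constant.*

The proof is in Appendix A.

### 3.3. Algorithmic consequences

The *toughness* of a non-complete graph is the minimum of $|X|/\operatorname{comp}(X)$ over all $X$ with $\operatorname{comp}(X)\ge2$ (Chvátal 1973). Computing it is NP-hard even on bipartite graphs (Kratsch et al. 1996).

**Corollary 1.** *Fix $\chi\ge2$ and $\varepsilon>0$. Given a proper $\chi$-coloring, toughness can be approximated within $\chi+\varepsilon$ in polynomial time, also with $c(X)$ in place of $|X|$. In particular, the factor is $2+\varepsilon$ on bipartite graphs and $4+\varepsilon$ on planar graphs.*

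*Proof.* Let $X$ be optimal and guess $k=\operatorname{comp}(X)$. If $k\le1+\chi/\varepsilon$, the algorithm for fixed $k$ from Section 1.1 gives a $k$-vertex cut of cost at most $2c(X)$.

Otherwise, guess $r\notin X$ and minimize $\sum_vc_vx_v$ over $x\in[0,1]^V$ subject to (2) and $x_r=0$. This takes polynomial time, because separating (2) is a minimum spanning tree problem. The incidence vector of $X$ is feasible. Theorem 3(b) gives a random set $Y$ with $r\notin Y$,

$$
\mathbb E[c(Y)]\le c(X),\qquad \mathbb E[\operatorname{comp}(Y)-1]\ge(k-1)/\chi .
$$

Some outcome with $\operatorname{comp}(Y)\ge2$ therefore satisfies

$$
\frac{c(Y)}{\operatorname{comp}(Y)-1}\le\frac{\chi\,c(X)}{k-1}\le(\chi+\varepsilon)\frac{c(X)}{k}.\qquad\text{∎}
$$

Theorem 1 says nothing about cuts that have at least as many vertices as components. For these, we obtain a weaker guarantee.

**Corollary 2.** *Given a proper $\chi$-coloring and a feasible $k$-VCP instance with optimal value $B$, one can find in polynomial time a set $Y$ with $\operatorname{comp}(Y)\ge k/(2\chi)$ and $c(Y)\le2\sqrt n\,B$.*

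The proof, in Appendix A, combines Theorem 3(b) with the Iterative Disconnection Heuristic of Ciccarelli et al. (2026).

## 4. Limits of approximation

We use the following special case of the hypergraph Dense versus Random conjecture (Chlamtáč et al. 2017, Conjecture 1.5, with log-densities $1$ and $1-\eta$).

**Hypothesis DvR.** For every fixed $r\ge3$ and every sufficiently small fixed $\eta>0$, no polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $M$ nodes.

- *Random:* each hyperedge is present independently with probability $M^{2-r}$.
- *Dense:* some $b=\lfloor\sqrt M\rfloor$ nodes span at least $b^{2-\eta}/r$ hyperedges, and the hypergraph is otherwise arbitrary.

**Theorem 4.** *The following statements hold for unit costs.*

*(a) Fix $\delta\in(0,1)$. Suppose that a polynomial-time algorithm finds a $k$-vertex cut, of any size, whenever some $X$ satisfies $\operatorname{comp}(X)\ge k+(1-\delta)|X|$. Then vertex cover has a $(2-\delta/2)$-approximation.*

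*(b) Under Hypothesis DvR, for every $\varepsilon>0$, the ratios in Theorems 1 and 2 cannot be replaced by $n^{1/4-\varepsilon}$. This holds even for graphs whose average degree is bounded in terms of $\varepsilon$.*

*(c) Approximating the toughness of perfect graphs within any constant factor is NP-hard.*

The approximation in (a) is NP-hard under the Unique Games Conjecture (Khot and Regev 2008). According to a recent preprint (OpenAI 2026), it is NP-hard without that conjecture. Part (b) combines the gap instances of Chlamtáč et al. with an incidence construction of the kind used by Marx (2006) and Chekuri and Li (2020).

*Proof of (a).* Let $X$ be a minimum vertex cover and put $b=|X|$, so that $\operatorname{comp}(X)=n-b$. Run the algorithm for every $k$. If $k=\lfloor n-(2-\delta)b\rfloor$ is positive, it succeeds for this value. One vertex from each resulting component forms a stable set, whose complement is a vertex cover of size at most $(2-\delta)b+1$. If this $k$ is not positive, then $V$ itself meets that bound. The bound is at most $(2-\delta/2)b$ when $b\ge2/\delta$, and smaller covers are found by enumeration. ∎

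*Proof of (b).* Take a sufficiently small $\eta\le\varepsilon$ and put $r=\lceil3/\eta\rceil$. Consider an input hypergraph with $m$ hyperedges. We may assume $M^2/(2\,r!)\le m\le M^2$, since otherwise we can answer "dense".

Form $G$ by joining the $M$ nodes in a path and adding, for each hyperedge, a vertex adjacent to its $r$ nodes. Then $n=\Theta(M^2)$, $n\le2M^2$, and the average degree is at most $2r$. Put

$$
k=\lfloor b^{2-\eta}/(2r)\rfloor=\Theta(M^{1-\eta/2}),\qquad y=\lfloor M^{1-\eta}\rfloor .
$$

For large $M$, this $k$ satisfies the hypothesis of Theorem 2.

In the dense case, deleting $b$ nodes leaves at least $2k\ge k+b$ components. An algorithm with ratio $n^{1/4-\varepsilon}$, in the sense of either theorem, returns a $k$-vertex cut of size at most $2M^{1-2\varepsilon}\le y$.

In the random case, the probability that some $y$ nodes span at least $2y$ hyperedges is at most

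$$
M^y\big(y^rM^{2-r}\big)^{2y}\le M^y\big(M^{2-\eta r}\big)^{2y}\le M^{-y}.
$$

Assume that no such nodes exist, and let $|Y|\le y$. At most $y+1$ components of $G-Y$ meet the path. Every other component is a hyperedge whose nodes all lie in $Y$, and there are fewer than $2y$ of these. Hence $\operatorname{comp}(Y)\le3y<k$ for large $M$. The algorithm would thus distinguish the two cases. ∎

Part (c) is proved in Appendix A.

## 5. Conclusions

For general graphs, a polynomial-time algorithm for the $k$-VCP needs to give up only one component per deleted vertex and a factor $n^{1/4+\varepsilon}$ in cost. Under the stated hardness assumptions, it must give up essentially this much. For unit costs and bounded average degree, $1/4$ is the threshold exponent for ordinary approximation in the range of Theorem 2. The LP bounds follow the convex envelope of the optimum after a shift or a rescaling of $k$, and clique constraints barely change this in the worst case.

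Two gaps remain. For arbitrary costs on graphs of bounded chromatic number, the best ratio for obtaining a constant fraction of the $k$ components is not determined. Corollary 2 gives $O(\sqrt n)$, while the proof of Theorem 4(b) conditionally excludes $n^{1/4-\varepsilon}$. We also do not know the best denominator in Theorem 3(b), even for bipartite graphs.

## Appendix A. Deferred proofs

A graph is *unipolar* if deleting some clique leaves a disjoint union of cliques. Unipolar graphs are perfect (Prömel and Steger 1992).

**Proof of Proposition 1.** For every $\varepsilon>0$, there is a connected triangle-free graph whose stable sets have size at most $\varepsilon n$ (Erdős 1959). The values $x_v=\lambda_{\{v\}}=1/2$ satisfy (1) with $k=\lfloor n/2\rfloor$. Here $\sum_vx_v=n/2$, while $\operatorname{comp}(Y)\le\varepsilon n$ for every $Y$. This proves the first claim.

For the other claims, fix $q\ge2$ and take disjoint cliques $K_1,\dots,K_s$ of size $q$. For each of the $q^s$ ways to choose one vertex from every $K_i$, add a *hub* adjacent to the chosen vertices. Let $H$ be the set of hubs, and add a vertex $r$ adjacent to all of $H$. If $H$ is stable, the graph is $(q+1)$-colorable. If $H$ is made a clique, the graph is unipolar. The following argument applies to both versions.

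Give weight $1-1/q$ to the set $H\cup\{r\}$, and weight $1/q$ to every singleton outside $H$. A clique containing a hub has at most one vertex outside $H$. Any other clique is $\{r\}$ or lies in one $K_i$. We therefore obtain a solution of (1) with $k=s+1$, $x_r=0$, and $x_h=1/q$ for every hub $h$.

Let $Y$ respect $x$, so that $r\notin Y$. If $\operatorname{comp}(Y)=j+1$, then the $j$ components avoiding $r$ lie in distinct cliques $K_i$. Choose a vertex in each of them. All hubs adjacent to a chosen vertex belong to $Y$. By concavity, the fraction of hubs in $Y$ is thus at least

$$
1-(1-1/q)^j\ge\frac js\big(1-(1-1/q)^s\big).
$$

The expected fraction is at most $1/q$. Hence $\mathbb E[\operatorname{comp}(Y)-1]\le(1+o(1))(k-1)/q$ as $s\to\infty$. Take $q=\chi-1$ for the second claim, and $q$ arbitrarily large for the third. ∎

**Proof of Corollary 2.** Put $s=k/(2\chi)$. If $s\le1$, take $Y=\emptyset$. Otherwise, we find sets leaving at least $s$ components at costs at most $(n/s)B$ and $4sB$. The cheaper one costs at most $2\sqrt n\,B$.

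For the first bound, apply Theorem 3(b) to a minimum-cost solution of (2). Then $\mathbb E[c(Y)]\le B$ and $\mathbb E[\operatorname{comp}(Y)]\ge2s$. Since $\operatorname{comp}(Y)\le n$, the event $\operatorname{comp}(Y)\ge s$ has probability at least $s/n$. Some outcome in this event costs at most $(n/s)B$.

For the second bound, fix an optimal cut $X$ and $k$ components of $G-X$. Call such a component *heavy* if its cost exceeds $B$. We run both procedures below, and at least one of them succeeds.

Suppose that at least $k/2$ of the components are not heavy. Every vertex $v$ in them has $c(N(v))\le2B$, so some color class contains $\lceil s\rceil$ such vertices. For each color class, try deleting the $\lceil s\rceil$ cheapest neighborhoods of its vertices. For some class, this isolates $\lceil s\rceil$ vertices at cost at most $2\lceil s\rceil B\le4sB$.

Suppose instead that more than $k/2\ge2s$ components are heavy. Repeatedly delete a cheapest set that disconnects one of the current components, which can be found by minimum cut computations. Assume that $j$ steps have each cost at most $B$ and that fewer than $s$ components exist. Then $j+1<s$, and at most $j$ heavy components have been deleted entirely. More than $s$ heavy components therefore retain a vertex, and two such vertices lie in the same current component. The set $X$ separates them, so the next step also costs at most $B$. The procedure thus reaches $s$ components at cost at most $sB$. ∎

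**Proof of Theorem 4(c).** A Label Cover instance consists of a bipartite graph with $m\ge2$ edges and no isolated nodes, an alphabet $\Sigma$, and a nonempty relation $R_e\subseteq\Sigma^2$ for each edge $e$. For every fixed $t>1$, there is an alphabet for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges, or every labeling satisfies at most $m/t^3$ edges (Arora et al. 1998, Raz 1998).

Put $q=|\Sigma|^2$. Build a clique $Q$ consisting of a set $H_0$ of $qm$ vertices and, for each node $w$ and label $a$, a set $H_{w,a}$ of $q\deg(w)$ vertices. For each edge $e=ww'$, add a clique $K_e$ with one vertex for every pair $(a,a')\in R_e$. Join this vertex to $H_0\cup H_{w,a}\cup H_{w',a'}$. The resulting graph is unipolar.

Suppose that a labeling $\sigma$ satisfies all edges. Delete $H_0$, all sets $H_{w,\sigma(w)}$, and all vertices of each $K_e$ except the one selected by $\sigma$. This removes at most $4qm$ vertices and leaves at least $m$ components. The toughness is therefore at most $4q$.

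In the other case, let $\operatorname{comp}(X)\ge2$. The vertices of $H_0$ are adjacent to all other vertices, so $H_0\subseteq X$ and $|X|\ge qm$. Put $L(w)=\{a:H_{w,a}\subseteq X\}$. Call an edge $e=ww'$ *covered* if $R_e$ meets $L(w)\times L(w')$. At most one component of $G-X$ meets $Q$. The others lie in distinct cliques $K_e$, and each of these edges $e$ is covered.

Since $q\sum_w\deg(w)|L(w)|\le|X|$, at most $|X|/(qt)$ edges have an endpoint with $|L(w)|>t$. Label each node $w$ uniformly at random from $L(w)$, or arbitrarily if $L(w)$ is empty. Every remaining covered edge is satisfied with probability at least $t^{-2}$, so there are at most $m/t\le|X|/(qt)$ of them. Hence

$$
\operatorname{comp}(X)\le2(\operatorname{comp}(X)-1)\le\frac{4|X|}{qt},
$$

and the toughness is at least $qt/4$. The two cases differ by a factor $t/16$, and $t$ is arbitrary. ∎
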